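# Efficiency bounds for difference-based tests in nonparametric regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the model $Y=m(X)+\varepsilon$ with a real covariate, independence of $\varepsilon$ and $X$ can be tested from the differences among $k+1$ neighboring $Y$'s. We determine how much local power such tests must lose, allowing arbitrary nonlinear functions of the differences. We obtain their power envelope against contiguous alternatives with score $a(x)h(y)$. For every error distribution we compare it with the information in disjoint blocks, exactly for $k=1$ and from both sides for $k\ge2$. Suppose next that the errors have finite Fisher information $I$ and location score $\psi$, and that $h$ is orthogonal to $\psi$. Under growth and moment conditions, the information lost for twice continuously differentiable $h$ is
$$\frac1k\Big(\frac{\|h'\|^2}{2I}-\frac{\langle h',\psi\rangle^2}{4I^2}\Big)+o\Big(\frac1k\Big).$$
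For $h$ of bounded variation, with a jump where the error density is positive, the loss has exact order $k^{-1/2}$. For normal errors and fixed $k$, the best efficiency against the $j$-th Hermite polynomial decays exponentially in $j$.

*AMS subject classifications.* Primary: 62G10, 62G20; secondary: 62G08.

*Key words and phrases.* Differences, Hoeffding decomposition, nonparametric regression, Pitman efficiency, test for independence.

## 1 Introduction

Suppose that we observe $n$ independent copies of a pair of real random variables satisfying
$$Y=m(X)+\varepsilon, \tag{1.1}$$
where $m$ is unknown, and that we wish to test
$$H_0:\ \varepsilon \text{ is independent of } X. \tag{1.2}$$
Einmahl and Van Keilegom (2003, 2008) order the data by $X$ and remove $m$ by differencing. Their 2003 report applies Kolmogorov-Smirnov, Cramér-von Mises and Anderson-Darling statistics to $Y_{i+1}-Y_i$. Since these differences miss changes in skewness, its Remark 2.1 proposes $Y_{i+1}-2Y_i+Y_{i-1}$, chosen by maximizing a third moment. The report derives null limits and studies power by simulation. It leaves open how much better one could do with other functions of the differences, or with more neighbors.

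We answer this question for local alternatives. Call a test *of order $k$* if its validity rests only on the limit laws of weighted sums of functions of $k$ consecutive differences; Definition 2.1 makes this precise. Against an alternative with score $a(x)h(y)$, the best such tests retain a part $J_k(h)$ of the full information $\|h\|^2$. Our main results concern the size of $J_k(h)$.

* For every error distribution, $J_k$ lies between two explicit functions of the information operator of disjoint blocks. They coincide for $k=1$, the case of the pairs test (Theorem 3.1).
* For errors with finite Fisher information, the loss $\|h\|^2-J_k(h)$ obeys an explicit lower bound for every $k$ (Theorem 4.1). For smooth $h$ orthogonal to the location score, and under a moment condition, we construct statistics that attain the bound to first order. This gives the constant in the abstract (Theorem 4.2).
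* In the same setting, a jump in a score of bounded variation raises the loss from order $k^{-1}$ to order $k^{-1/2}$ (Theorem 4.3).

Throughout, $k$ is fixed while $n\to\infty$; limits in $k$ are taken afterwards.

The closest earlier result is due to Hall, Kay and Titterington (1990). Among variance estimators that average one squared contrast of $k+1$ neighbors, the best has efficiency $2k/(2k+1)$ under normality. Dette, Munk and Wagner (1998) discuss the choice of contrast. Müller, Schick and Wefelmeyer (2003) and Tong and Wang (2005) pool a growing number of squared differences. These papers concern quadratic statistics and the variance, whereas our bounds cover all functions of the differences, general error laws and general $h$. For (1.2), Dhar, Bergsma and Dassios (2018) compare the local power of particular difference-based tests, and Neumeyer (2009) uses residuals instead.

Defining a class of tests through a weak convergence requirement is an idea of U. K. Müller (2011). The proof of Theorem 4.1 follows the pattern of Bhattacharyya's (1946) bounds. The factor near $3/2$ in Theorem 3.1 is familiar from overlapping batch means (Meketon and Schmeiser (1984)).

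Section 2 derives the envelope, and Sections 3 and 4 evaluate it. Section 5 contains examples. Two lemmas are proved in the Appendix.

## 2 The Power Envelope

Let $(\varepsilon_i)_{i\in\mathbb Z}$ be i.i.d. with distribution function $F$, and let $\tau$ be the shift, $\tau\varepsilon_i=\varepsilon_{i+1}$. For square integrable functions of finitely many $\varepsilon_i$, put
$$\langle G,G'\rangle=\sum_{l\in\mathbb Z}\mathrm{Cov}(G,\tau^lG'),\qquad \|G\|^2=\langle G,G\rangle .$$
Write $G\equiv G'$ if $\|G-G'\|=0$. Thus $\tau G\equiv G$, and constants are equivalent to $0$. Let $\mathcal H$ be the space of centered functions in $L^2(F)$. We identify $h\in\mathcal H$ with $h(\varepsilon_0)$, so that on $\mathcal H$ the inner product is the usual one. Ordinary $L^r$-norms are denoted by $|\cdot|_r$.

We use three elementary facts.

(R1) If $G$ depends on $k+1$ consecutive errors, then $\|G\|^2\le(2k+1)|G|_2^2$.

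(R2) If $G$ depends on $\varepsilon_0,\varepsilon_1,\ldots$ and $E(G\mid\varepsilon_1,\varepsilon_2,\ldots)=0$, then its shifts are uncorrelated and $\|G\|=|G|_2$. The same holds with time reversed.

(R3) Let $W=\{0,\ldots,k\}$. A function $G$ of $(\varepsilon_i)_{i\in W}$ has a Hoeffding decomposition $G=EG+\sum_{\emptyset\ne A\subset W}G_A$. Here $G_A$ depends on $(\varepsilon_i)_{i\in A}$ and is degenerate, that is, it integrates to zero in each of these variables. Shifting each term shows that $G$ is equivalent to a sum $U=\sum_{0\in A\subset W}U_A$ of degenerate terms. For any such $U$ and any function $G$ of the window,
$$\|U\|^2=\sum_A|U_A|_2^2,\qquad \langle G,U\rangle=E(G\tilde U),\qquad \tilde U=\sum_A\ \sum_{l:\,A+l\subset W}\tau^lU_A. \tag{2.1}$$

By (2.1), the functions of the window form a Hilbert space modulo $\equiv$. Let $V_k$ be the closure in this space of the square integrable functions of $(\varepsilon_1-\varepsilon_0,\ldots,\varepsilon_k-\varepsilon_{k-1})$, and let $\Pi_k$ be the projection onto $V_k$. For $h\in\mathcal H$ define
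$$J_k(h)=\|\Pi_kh\|^2,\qquad d_k(h)=\|h\|^2-J_k(h)=\inf_{g\in V_k}\|h-g\|^2 .$$

Now fix a null model with regression curve $m$, error distribution $F$ and continuous covariate distribution. Let $P_n$ be the law of the sample. Relabel the data so that $Y_i$ and $\varepsilon_i$ belong to the order statistic $X_{i:n}$. For $w$ of bounded variation and a square integrable function $G$ of the window, set
$$S_n(w,G)=\frac1{\sqrt n}\sum_{i=1}^{n-k}w(X_{i:n})\big(G(\varepsilon_i,\ldots,\varepsilon_{i+k})-EG\big).$$
Given the covariates, the summands are $k$-dependent and satisfy Lindeberg's condition. Also $n^{-1}\sum_iw(X_{i:n})w'(X_{i+l:n})\to E[w(X)w'(X)]$ almost surely, for each $l$ and any two such weights. By the central limit theorem for $k$-dependent arrays, finite families of these sums are asymptotically centered normal under $P_n$, with covariances
$$E[w(X)w'(X)]\,\langle G,G'\rangle. \tag{2.2}$$

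**Definition 2.1** A sequence of laws $Q_n$ of the sample, contiguous to $P_n$, is *null to order $k$* if every finite family of sums $S_n(w,g)$, with each $g$ a function of the $k$ differences, has the same limit law under $Q_n$ as under $P_n$. Tests $\varphi_n$ are *of order $k$ and level $\alpha$* if $\limsup\int\varphi_n\,dQ_n\le\alpha$ for every such sequence.

Let $a$ have bounded variation, with $Ea(X)=0$ and $Ea^2(X)=\gamma^2>0$, and let $h\in\mathcal H$. We consider alternatives $P_n^{a,h}$ for which, under $P_n$,
$$\log\frac{dP_n^{a,h}}{dP_n}=S_n(a,h)-\tfrac12\gamma^2\|h\|^2+o_P(1). \tag{2.3}$$
For bounded $h$, an example is the i.i.d. model in which $\varepsilon$ given $X=x$ has law $(1+n^{-1/2}a(x)h(y))F(dy)$. For general $h$ one truncates and recenters. Let $0<\alpha<1/2$ and $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Theorem 2.1** *Tests of order $k$ and level $\alpha$ satisfy*
$$\limsup_{n\to\infty}\int\varphi_n\,dP_n^{a,h}\le1-\Phi\big(z_\alpha-\gamma\sqrt{J_k(h)}\big). \tag{2.4}$$
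*If $m$ has bounded variation, the bound is approached arbitrarily closely by tests that are of order $k$ and level $\alpha$ at every null model with a continuous covariate distribution and a regression curve of bounded variation.*

The most powerful test for known $m$ and $F$ has limiting power (2.4) with $\|h\|^2$ in place of $J_k(h)$. Hence $e_k(h)=J_k(h)/\|h\|^2$ is the largest Pitman efficiency available at order $k$.

**Remark 2.1** The pairs tests of Einmahl and Van Keilegom (2003) are of order 1, under the conditions of their Theorem 2.1. Indeed, their process at $(x,y)$ equals
$$S_n\big(1\{\cdot\le x\}-P(X\le x),\,1\{\varepsilon_1-\varepsilon_0\le y\}\big)+o_P(1).$$
Its tightness, the tail estimate for the Anderson-Darling statistic and the convergence of estimated critical values all pass from $P_n$ to $Q_n$ by contiguity. The same reasoning covers the triplet tests, of order 2, and continuous functionals of any other tight process of such sums. Tests of order $k$ are also allowed to depend on $a$, $h$ and $F$.

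**Proof of Theorem 2.1** By (R3), $u=h-\Pi_kh$ is represented by a square integrable function of the window. Put $\Lambda_n=S_n(a,u)$. By (2.2) and a diagonal argument, there are $M_n\to\infty$ such that
$$c_n=E\exp(\Lambda_n\wedge M_n)\to\exp(\gamma^2\|u\|^2/2).$$
Define $dQ_n=c_n^{-1}\exp(\Lambda_n\wedge M_n)\,dP_n$. Then $\log(dQ_n/dP_n)=\Lambda_n-\gamma^2\|u\|^2/2+o_P(1)$, so $Q_n$ and $P_n$ are mutually contiguous.

By Le Cam's third lemma, passing to $Q_n$ shifts the limit of $S_n(w,G)$ by $E[w(X)a(X)]\langle G,u\rangle$. This is zero for $G\in V_k$. Hence $Q_n$ is null to order $k$, and $\limsup\int\varphi_n\,dQ_n\le\alpha$. Moreover,
$$\log\frac{dP_n^{a,h}}{dQ_n}=S_n(a,\Pi_kh)-\tfrac12\gamma^2J_k(h)+o_P(1),$$
and $S_n(a,\Pi_kh)$ is asymptotically $N(0,\gamma^2J_k(h))$ under $Q_n$. The Neyman-Pearson lemma gives (2.4).

For the converse we may assume $J_k(h)>0$. By (R1), bounded Lipschitz functions of the differences are dense in $V_k$. Choose one, $g$, with $\langle g,h\rangle/\|g\|$ close to $J_k(h)^{1/2}$. With $\bar a=n^{-1}\sum a(X_{i:n})$, let
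$$\hat S_n=\frac1{\sqrt n}\sum_{i=1}^{n-k}(a(X_{i:n})-\bar a)\,g(Y_{i+1}-Y_i,\ldots,Y_{i+k}-Y_{i+k-1}).$$
Under any of the stated null models, $\sum_i|m(X_{i+1:n})-m(X_{i:n})|$ is bounded. Hence $\hat S_n=S_n(a-Ea(X),g)+o_P(1)$.

Its limiting variance is estimated consistently by $\hat\sigma^2$, the sample variance of the $a(X_{i:n})$ times the positive part of the sum of the sample autocovariances of the $g$-values at lags $|l|\le k$. Reject when $\hat S_n>z_\alpha\max(\hat\sigma,c)$, where the constant $c$ is the value of $\gamma\|g\|/2$ in the given model. This test is of order $k$ and level $\alpha$ at each of the null models. By the third lemma its power tends to $1-\Phi(z_\alpha-\gamma\langle g,h\rangle/\|g\|)$. $\square$

## 3 Arbitrary Errors

No assumption on $F$ is made in this section. Put $N=k+1$, and for $q\in\mathcal H$ let
$$b_q=E\Big(\sum_{i\in W}q(\varepsilon_i)\ \Big|\ \varepsilon_1-\varepsilon_0,\ldots,\varepsilon_k-\varepsilon_{k-1}\Big).$$
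Define a self-adjoint operator $B$ on $\mathcal H$ by $\langle q,Bq'\rangle=N^{-1}E(b_qb_{q'})$. Then $0\le B\le1$. The number $\langle h,Bh\rangle$ is the information per observation in the differences within disjoint blocks of length $N$. For $\kappa\ge1$ write
$$\phi_\kappa(t)=\frac{\kappa t}{1+(\kappa-1)t},\qquad 0\le t\le1 .$$
This map multiplies the odds $t/(1-t)$ by $\kappa$.

**Theorem 3.1** *Let $\kappa_k=3(k+1)/(2k+1)$. For every $F$, every $k\ge1$ and every $h\in\mathcal H$,*
$$\langle h,\phi_{\kappa_k}(B)h\rangle\le J_k(h)\le\langle h,\phi_{k+1}(B)h\rangle. \tag{3.1}$$
*In particular, for $k=1$ we have $J_1(h)=\langle h,2B(1+B)^{-1}h\rangle$.*

**Remark 3.1** On an eigenfunction of $B$, the best use of overlapping windows thus multiplies the odds of efficiency by a factor between $3/2$ and $k+1$. Section 5 shows that the factor $k+1$ cannot be lowered for any $k$. We do not claim that $\kappa_k$ is best possible for $k\ge2$.

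**Remark 3.2** If $F$ has a density, then $\inf_he_k(h)=0$ for every $k$. Take $h_\lambda(y)=\cos\lambda y-E\cos\lambda\varepsilon$. The law of $\varepsilon_i$ given the differences has a density, so $b_{h_\lambda}\to0$ boundedly and almost surely as $\lambda\to\infty$, by the Riemann-Lebesgue lemma. Hence $J_k(h_\lambda)\le Eb_{h_\lambda}^2\to0$, whereas $\|h_\lambda\|^2\to1/2$.

**Proof of Theorem 3.1** The $\sigma$-field of the differences is invariant under permutations of $W$, so $b_q$ is a symmetric function. Also $E[b_qq'(\varepsilon_i)]=\langle q',Bq\rangle$ for every $i\in W$. Its Hoeffding decomposition is therefore
$$b_q=\sum_{i\in W}(Bq)(\varepsilon_i)+\rho,\qquad \rho=\sum_{A\subset W,\,|A|\ge2}\rho_A,$$
where $\rho_A$ is a symmetric kernel that depends on $A$ only through $|A|$. Taking second moments gives
$$E\rho^2=N\langle q,B(1-B)q\rangle. \tag{3.2}$$

*Upper bound.* Let $U$ be the sum of those $\rho_A$ with $0\in A$. In the notation of (2.1), $\tilde U=\rho$ and $\|U\|^2\le E\rho^2$. For a function $g$ of the differences,
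$$\langle g,q\rangle=E\Big(g\sum_{i\in W}q(\varepsilon_i)\Big)=E(gb_q)=\langle g,Bq\rangle+\langle g,U\rangle .$$
Thus $(1-B)q-U$ is orthogonal to $V_k$. Since $U$ is orthogonal to $\mathcal H$,
$$J_k(h)\le\|h-(1-B)q+U\|^2\le\|h-(1-B)q\|^2+N\langle q,B(1-B)q\rangle .$$
Choose $q=(1+kB)^{-1}h$. The right side becomes
$$\big\langle h,\,(N^2B^2+NB(1-B))(1+kB)^{-2}h\big\rangle=\langle h,\phi_N(B)h\rangle .$$

*Lower bound.* A set $A\subset W$ has $N-\mathrm{diam}\,A$ translates in $W$. By (2.1),
$$\|b_q\|^2=N^2\|Bq\|^2+\sum_{A\subset W,\,|A|\ge2}(N-\mathrm{diam}\,A)\,E\rho_A^2 .$$
The average of $N-\mathrm{diam}\,A$ over sets of size $r$ decreases in $r$, because adding a random point cannot reduce the diameter. For $r=2$ it equals $(2k+1)/3=N/\kappa_k$. With $C=B+(1-B)/\kappa_k$, (3.2) now gives $\|b_q\|^2\le N^2\langle q,BCq\rangle$. Since $b_q\in V_k$,
$$J_k(h)\ge2\langle b_q,h\rangle-\|b_q\|^2\ge2N\langle h,Bq\rangle-N^2\langle q,BCq\rangle .$$
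The choice $q=N^{-1}C^{-1}h$ yields $\langle h,BC^{-1}h\rangle=\langle h,\phi_{\kappa_k}(B)h\rangle$. Finally, $\kappa_1=2$. $\square$

## 4 Errors with Finite Fisher Information

In this section we assume:

$(F)$ $F$ has an absolutely continuous density $f$, and $\psi=-f'/f$ satisfies $I=E\psi^2(\varepsilon)<\infty$.

By Lemma A.1, $\psi$ is orthogonal to $V_k$. This is to be expected, since the score $a(x)\psi(y)$ merely changes $m$. We therefore consider $h\in\mathcal H$ with $\langle h,\psi\rangle=0$. Let
$$\mathcal C=\{v_0-Ev_0(\varepsilon):v_0\in C_c^\infty(\mathbb R)\},$$
which is dense in $\mathcal H$.

**Theorem 4.1** *Assume $(F)$. For all $k\ge1$, $h\in\mathcal H$ and nonzero $v\in\mathcal C$,*
$$d_k(h)\ge\frac{\langle h,v\psi-v'\rangle^2}{\|v\psi-v'\|^2+2k\,(I\|v\|^2+\langle v,\psi\rangle^2)}. \tag{4.1}$$

**Theorem 4.2** *Assume $(F)$. Let $h\in\mathcal H$ be locally absolutely continuous, with $\langle h,\psi\rangle=0$ and $h'\in L^2(F)$. Then*
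$$\liminf_{k\to\infty}k\,d_k(h)\ge\Delta(h):=\frac{\|h'\|^2}{2I}-\frac{\langle h',\psi\rangle^2}{4I^2}. \tag{4.2}$$
*Suppose in addition that $h$ is twice continuously differentiable, that $|h(y)|+|h'(y)|+|h''(y)|\le C(1+|y|)^p$ for some $p\ge0$, and that $E|\varepsilon|^\delta<\infty$ for some $\delta>0$ with $\delta\ge2p$. Then*
$$\lim_{k\to\infty}k\,d_k(h)=\Delta(h).$$

**Theorem 4.3** *Assume $(F)$ and $E|\varepsilon|^\delta<\infty$ for some $\delta>0$. Let $h\in\mathcal H$ have bounded variation and satisfy $\langle h,\psi\rangle=0$. If $h$ has a jump of size $\vartheta$ at $y_0$, then*
$$\frac{f(y_0)\vartheta^2}{\sqrt{8I}}\le\liminf_{k\to\infty}\sqrt k\,d_k(h)\le\limsup_{k\to\infty}\sqrt k\,d_k(h)<\infty .$$

**Remark 4.1** By Cauchy-Schwarz, $\Delta(h)\ge\|h'\|^2/(4I)$. Thus efficiency $1-\eta$ requires about $\Delta(h)/(\eta\|h\|^2)$ neighbors for a smooth score with $\|h'\|>0$. For a score with a jump where $f>0$, such as $1\{|y|>y_0\}-P(|\varepsilon|>y_0)$ under a positive symmetric density, it requires a number of order $\eta^{-2}$. We have not determined the constant in the second case.

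**Remark 4.2** Without $(F)$ the loss can be of smaller order. Let the errors be uniform on $[-1,1]$, and let $h\in\mathcal H$ be smooth with compact support and $Eh'(\varepsilon)=0$. The midrange $T$ of $\varepsilon_1,\ldots,\varepsilon_k$ has $|T|_4=O(1/k)$, and
$$h(\varepsilon_0-T)-h(\varepsilon_0)=-h'(\varepsilon_0)T+O(T^2).$$
Applying (R2) to the first term and (R1) to the second gives $d_k(h)=O(k^{-2})$.

We write $(u\otimes v)(x,y)=u(x)v(y)$.

**Proof of Theorem 4.1** Put
$$U=(v\psi-v')(\varepsilon_0)+\sum_{l=1}^k(v\otimes\psi+\psi\otimes v)(\varepsilon_0,\varepsilon_l).$$
The functions $v$, $\psi$ and $v\psi-v'$ are centered, so all terms are degenerate. In the notation of (2.1),
$$\tilde U=\sum_{i\in W}v(\varepsilon_i)\sum_{l\in W}\psi(\varepsilon_l)-\sum_{i\in W}v'(\varepsilon_i).$$
By Lemma A.1, $U$ is orthogonal to $V_k$. Hence
$$\langle h,v\psi-v'\rangle^2=\langle h-\Pi_kh,U\rangle^2\le d_k(h)\|U\|^2 .$$
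By (2.1), $\|U\|^2$ is the denominator in (4.1). $\square$

**Proof of Theorem 4.2** Integration by parts gives $Eh'(\varepsilon)=\langle h,\psi\rangle=0$, so $h'\in\mathcal H$. It also gives $\langle h,v\psi-v'\rangle=\langle h',v\rangle$ for $v\in\mathcal C$. Put $\beta=\langle h',\psi\rangle$.

*Lower bound.* We may assume $\|h'\|>0$. By (4.1),
$$\liminf_{k\to\infty}k\,d_k(h)\ge\frac{\langle h',v\rangle^2}{2(I\|v\|^2+\langle v,\psi\rangle^2)} .$$
By density this holds for all nonzero $v\in\mathcal H$. For $v=h'-\beta\psi/(2I)$ we have
$$I\|v\|^2+\langle v,\psi\rangle^2=I\langle h',v\rangle=I\|h'\|^2-\beta^2/2,$$
and (4.2) follows.

*Construction.* Under the additional conditions, $Eh''(\varepsilon)=\beta$. Fix an integer $R\ge2$ and a function $\chi\in\mathcal C$ with $E\chi'(\varepsilon)=\langle\chi,\psi\rangle=1$. Such functions approximate $\psi/I$ arbitrarily well in $\mathcal H$.

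Let $s=\lfloor k/R\rfloor$. For $r=1,\ldots,R$, let block $r$ be $\{(r-1)s+1,\ldots,rs\}$, and let block $-r$ be its reflection about $0$. Write $\bar\chi_r$ for the average of $\chi(\varepsilon_i)$ over block $r$. Let $T_r$ be the equivariant estimator of Lemma A.2 computed from that block. For every finite $t\ge1$,
$$|T_r|_t=O(k^{-1/2}),\qquad|T_r-\bar\chi_r|_t=O(k^{-1}). \tag{4.3}$$
Define
$$g=\frac1{2R}\sum_{0<|r|\le R}h(\varepsilon_0-T_r)-\frac{\beta}{4(R-1)}\sum_{r=2}^R(T_1-T_r)^2. \tag{4.4}$$
For large $k$, each summand is a square integrable function of the differences within $k+1$ consecutive errors. Hence $g$ is equivalent to an element of $V_k$.

*Remainders.* By Taylor's formula,
$$h(\varepsilon_0-T_r)=h(\varepsilon_0)-h'(\varepsilon_0)\bar\chi_r+\tfrac12\beta\bar\chi_r^2+Z_1+Z_2+Z_3,$$
where
$$\begin{aligned}
Z_1&=-h'(\varepsilon_0)(T_r-\bar\chi_r)+\tfrac12(h''(\varepsilon_0)-\beta)T_r^2,\\
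Z_2&=\tfrac12\beta(T_r^2-\bar\chi_r^2),\\
Z_3&=T_r^2\int_0^1(1-t)\big(h''(\varepsilon_0-tT_r)-h''(\varepsilon_0)\big)\,dt .
\end{aligned}$$
The variable $Z_1$ integrates to zero in $\varepsilon_0$, and its other arguments lie on one side of $0$. So (R2) and (4.3) give $\|Z_1\|=O(k^{-1})$. Next, $|Z_2|_2=O(k^{-3/2})$.

For $Z_3$, let $\omega(t)=\sup_{|t'|\le|t|}|h''(\varepsilon-t')-h''(\varepsilon)|_2$. Then $\omega(t)\le C'(1+|t|)^p$, and $\omega(t)\to0$ as $t\to0$ by dominated convergence. Conditioning on $T_r$, we get
$$|Z_3|_2\le|T_r^2\,\omega(T_r)|_2\le|T_r|_8^2\,|\omega(T_r)|_4=o(k^{-1}).$$
By (R1), $\|Z_2\|+\|Z_3\|=o(k^{-1/2})$. As for $Z_2$, replacing $(T_1-T_r)^2$ by $(\bar\chi_1-\bar\chi_r)^2$ causes an error of norm $O(k^{-1})$.

*Main term.* We have $\bar\chi_r^2\equiv\bar\chi_1^2$ for all $r$. Therefore the squares coming from the two sums in (4.4) cancel. Counting pairs at each lag gives
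$$\sum_{r=2}^R\bar\chi_1\bar\chi_r\equiv\frac1s\sum_{l=1}^{Rs}\pi(l/s)\,\chi(\varepsilon_0)\chi(\varepsilon_l),\qquad\pi(x)=\min(1,x,R-x).$$
Up to a term of norm $o(k^{-1/2})$, it follows that
$$g-h\equiv-\frac1{2Rs}\sum_{l=1}^{Rs}\Big(h'\otimes\chi+\chi\otimes h'-\frac{\beta R}{R-1}\,\pi(l/s)\,\chi\otimes\chi\Big)(\varepsilon_0,\varepsilon_l).$$
These kernels are degenerate. By (2.1) and $Rs/k\to1$,
$$\limsup_{k\to\infty}k\,d_k(h)\le\frac14\int_0^1\Big|h'\otimes\chi+\chi\otimes h'-\frac{\beta R}{R-1}\,\pi(Rx)\,\chi\otimes\chi\Big|_2^2\,dx .$$
Let $R\to\infty$, and then let $\chi\to\psi/I$. The right side tends to
$$\frac14\Big(\frac{2\|h'\|^2}{I}+\frac{2\beta^2}{I^2}-\frac{4\beta^2}{I^2}+\frac{\beta^2}{I^2}\Big)=\Delta(h).\qquad\square$$

**Proof of Theorem 4.3** Under $(F)$ the density is bounded. By Cauchy-Schwarz,
$$|f(y+t)-f(y)|\le(I\,|t|\sup f)^{1/2}. \tag{4.5}$$

For the lower bound we may assume $f(y_0)>0$. Let $\lambda=\sqrt{2kI}$ and $v_0(y)=V(\lambda(y-y_0))$, with $V\in C_c^\infty$ nonzero. Apply (4.1) to $v=v_0-Ev_0(\varepsilon)$. Since $\langle h,\psi\rangle=0$,
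$$\langle h,v\psi-v'\rangle=-\int h\,(v_0f)'\,dy=\int v_0f\,dh\to V(0)f(y_0)\vartheta .$$
Furthermore,
$$\|v\psi-v'\|^2\sim\lambda f(y_0)\int V'^2,\qquad 2kI\|v\|^2\sim\lambda f(y_0)\int V^2 .$$
Cauchy-Schwarz on the shrinking support of $v_0$ gives $\langle v,\psi\rangle^2=o(1/\lambda)$. Hence
$$\liminf_{k\to\infty}\lambda\,d_k(h)\ge f(y_0)\vartheta^2\,\frac{V(0)^2}{\int(V^2+V'^2)} .$$
Letting $V$ approximate $e^{-|x|}$ makes the last ratio tend to $1/2$, which proves the first inequality.

For the upper bound, let $T$ be the estimator of Lemma A.2 computed from $\varepsilon_1,\ldots,\varepsilon_k$. Then $h(\varepsilon_0-T)\in V_k$. Put $\mu(t)=Eh(\varepsilon-t)$ and write
$$h(\varepsilon_0-T)-h(\varepsilon_0)=\big[h(\varepsilon_0-T)-h(\varepsilon_0)-\mu(T)\big]+\mu(T).$$
Since $h$ has bounded variation and $f$ is bounded, $E(h(\varepsilon-t)-h(\varepsilon))^2\le C|t|$. By (R2), the bracket has squared norm at most $CE|T|=O(k^{-1/2})$.

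Next, $\mu(0)=0$, $\mu'(t)=-\int f(y+t)\,dh(y)$ and $\mu'(0)=-\langle h,\psi\rangle=0$. So (4.5) gives $|\mu(t)|\le C|t|^{3/2}$. By (R1), $\|\mu(T)\|^2\le C'kE|T|^3=O(k^{-1/2})$. $\square$

## 5 Examples

**Normal errors.** Let $F=\Phi$, and let $h_j$ be the orthonormal Hermite polynomials. Then $\psi=h_1$ and $I=1$. The variables $Z_i=(N/k)^{1/2}(\varepsilon_i-\bar\varepsilon)$, $i\in W$, with $\bar\varepsilon$ the window mean, are standard normal with correlations $-1/k$. Mehler's formula gives $b_{h_j}=(k/N)^{j/2}g_j$, where $g_j=\sum_{i\in W}h_j(Z_i)$. Hence
$$Bh_j=t_jh_j,\qquad t_j=(k/N)^j+k(-1/N)^j .$$
The differences are Gaussian, so $V_k$ is the orthogonal sum of its intersections with the Wiener chaoses. Therefore $d_k(\sum c_jh_j)=\sum c_j^2d_k(h_j)$.

For $k=1$, Theorem 3.1 gives $e_1(h_j)=4/(2^j+2)$ for even $j$, and $e_1(h_j)=0$ for odd $j$. For fixed $k\ge2$ we claim that
$$e_k(h_j)\sim(k+1)\Big(\frac k{k+1}\Big)^j\qquad(j\to\infty). \tag{5.1}$$
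The upper bound is (3.1). For the lower bound, note that $Eg_j^2\to N$ and $\langle g_j,h_j\rangle=(k/N)^{j/2}Eg_j^2$. For $l\ne0$, every correlation between $Z_i$ and $\tau^lZ_{i'}$ has modulus below one. So $\mathrm{Cov}(g_j,\tau^lg_j)\to0$ and $\|g_j\|^2\to N$. The inequality $J_k(h_j)\ge\langle g_j,h_j\rangle^2/\|g_j\|^2$ proves (5.1). It also shows that the factor $k+1$ in (3.1) is sharp.

Inequality (4.1) extends to polynomial $v$ by a smooth cutoff. Taking $v=h_{j-1}$ and using $e_k(h_j)\ge t_j$, we obtain
$$\frac j{j+2k}\le d_k(h_j)\le\min\Big(1,\frac{j+1}{k+1}\Big),\qquad j\ge3 .$$
For $j=2$, the same choice gives $d_k(h_2)\ge1/(2k+1)$, and $g=\sum_{l=1}^k(\varepsilon_0-\varepsilon_l)^2$ attains equality. Thus the efficiency $2k/(2k+1)$ of Hall, Kay and Titterington (1990) cannot be exceeded by any nonlinear statistic of order $k$. Together these bounds show that, uniformly in $k$ and in $h=\sum_{j\ge2}c_jh_j$, the loss $d_k(h)$ is within constant factors of $\sum c_j^2\min(1,j/k)$.

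The proof of Theorem 2.1 also applies to tests that use only one contrast $\sum c_i\varepsilon_i$. The projection of $h_j$ is then a multiple of $h_j$ evaluated at the standardized contrast. The efficiency bound becomes
$$\Big(\sum_ic_i^j\Big)^2\Big/\sum_l\Big(\sum_ic_ic_{i+l}\Big)^j .$$
Table 1 gives its values for the two contrasts of Einmahl and Van Keilegom (2003), in the three directions that they vary in their simulations. For the variance, three neighbors would allow $4/5$, while the triplet contrast does worse than pairs.

| Contrast | Variance ($h_2$) | Skewness ($h_3$) | Kurtosis ($h_4$) |
|---|---|---|---|
| $(1,-1)$ | $2/3$ | $0$ | $2/9$ |
| $(1,-2,1)$ | $18/35$ | $2/5$ | $162/905$ |

Table 1: *Largest Pitman efficiencies of tests based on one contrast, for normal errors.*

**Cauchy errors.** Put $y=\tan\theta$, so that $\theta$ is uniform on $(-\pi/2,\pi/2)$. Then $\psi=\sin2\theta$, the scale score is $h=-\cos2\theta$, and $h'=\sin2\theta+\frac12\sin4\theta$. Hence $I=\|h\|^2=\langle h',\psi\rangle=1/2$ and $\|h'\|^2=5/8$. Theorem 4.2 applies with $p=0$, and the best efficiency against a changing scale is
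$$e_k(h)=1-\frac3{4k}+o\Big(\frac1k\Big).$$

## Appendix

**Lemma A.1** *Assume $(F)$. Let $g$ be a square integrable function of the differences in $W$, and let $v\in\mathcal C$ or $v=1$. Then*
$$E\Big[g\Big(\sum_{i\in W}v(\varepsilon_i)\sum_{l\in W}\psi(\varepsilon_l)-\sum_{i\in W}v'(\varepsilon_i)\Big)\Big]=0 .$$

**Proof** The integrand is integrable by Cauchy-Schwarz. Use $y_0$ and the differences $x_i=y_i-y_0$ as coordinates, with $x_0=0$. For fixed $x$, the function $g$ is constant. The remaining factor, multiplied by the joint density, equals
$$-\frac{\partial}{\partial y_0}\Big(\sum_{i\in W}v(y_0+x_i)\prod_{l\in W}f(y_0+x_l)\Big)$$
for almost every $y_0$. The expression being differentiated is absolutely continuous and vanishes at $\pm\infty$. Fubini's theorem completes the proof. $\square$

**Lemma A.2** *Assume $(F)$ and $E|\varepsilon|^\delta<\infty$ for some $\delta>0$. Let $\chi\in\mathcal C$ satisfy $E\chi'(\varepsilon)=1$, and put $\bar\chi=s^{-1}\sum_{i=1}^s\chi(\varepsilon_i)$. There are translation equivariant statistics $T=T(\varepsilon_1,\ldots,\varepsilon_s)$ such that, for every finite $r\ge1$,*
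$$|T|_r=O(s^{-1/2}),\qquad|T-\bar\chi|_r=O(s^{-1})\qquad(s\to\infty).$$

**Proof** Choose $\xi$ with $f(\xi)>0$. Put $q=F(\xi)\in(0,1)$ and $M=\varepsilon_{\lceil sq\rceil:s}-\xi$. Since $f$ is continuous, Hoeffding's inequality gives constants $c,t_0>0$ such that
$$P(|M|>t)\le2\exp\big(-cs\min(t,t_0)^2\big),\qquad t>0 .$$
If $|M|>t$, then at least $q's$ of the $|\varepsilon_i-\xi|$ exceed $t$, where $q'=\min(q,1-q)$. By Markov's inequality and a union bound, for $t$ above a fixed constant,
$$P(|M|>t)\le2^s(Ct^{-\delta})^{q's}\le t^{-\delta q's/2}.$$
Integrating the two tail bounds gives $|M|_r=O(s^{-1/2})$ for every $r$.

Now set $T=M+s^{-1}\sum_{i=1}^s\chi(\varepsilon_i-M)$, which is equivariant. Since $\chi''$ is bounded,
$$T-\bar\chi=M\Big(1-\frac1s\sum_{i=1}^s\chi'(\varepsilon_i)\Big)+O(M^2).$$
The factor in parentheses and $\bar\chi$ are averages of bounded, centered, independent variables, so their $L^r$-norms are $O(s^{-1/2})$. Hölder's inequality gives both assertions. $\square$
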